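\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{assumptionW}{Assumption 1(W)}
\newtheorem*{assumptionS}{Assumption 1(S)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sub}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\vstar}{v^*}
\newcommand{\vbar}{\bar v}
\newcommand{\vhat}{\widehat v_n}
\newcommand{\App}{\mathcal{A}}
\newcommand{\Est}{\mathcal{E}_n}
\newcommand{\Hot}{\mathcal{H}_n}
\newcommand{\Capprox}{\mathbb{C}_{\mathsf{approx}}}
\newcommand{\Cest}{\mathbb{C}_{\mathsf{est}}}
\newcommand{\Cfinal}{\mathbb{C}_{\mathsf{final}}}
\newcommand{\Gvar}{\mathbf{G}_{\mathsf{var}}}
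\newcommand{\Gcov}{\mathbf{G}_{\mathsf{cov}}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\begin{center}
{\bf\LARGE A short proof of the optimal oracle inequality\\[4pt]
for projected fixed-point equations}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A linear fixed point equation in a Hilbert space can be solved approximately, from random observations, by averaged stochastic approximation on a low-dimensional subspace. Mou, Pananjady and Wainwright proved an instance-dependent oracle inequality for this method and showed that it is optimal. We give a short, self-contained proof of both the inequality and its optimality. The approximation factor is the value of an extremal problem in one extra dimension, and the risk bound follows by expanding the error into orthogonal terms. The lower bounds come from flipping signs that the data never reveal; this replaces two birthday-paradox constructions and the van Trees inequality. The argument also gives more: the exact approximation factor is unavoidable, even for improper estimators, once the ambient dimension is large relative to the sample size rather than its square. We correct two hypotheses of the original upper bound, and show that neither correction can be omitted.
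\end{abstract}

\section{Introduction}

Policy evaluation, Galerkin methods and instrumental variable regression all lead to an equation
\begin{align}\label{eq:fp}
v = Lv + b
\end{align}
in a Hilbert space $\X$ whose dimension $D$ is large or infinite. One often has only $n \ll D$ random observations of $(L,b)$. It is then natural to fix a subspace $\Sub$ of small dimension $d$, with orthogonal projection $\Pi$, and to solve
\begin{align}\label{eq:pfp}
v = \Pi(Lv+b)
\end{align}
instead. The resulting estimate $\vhat$ is compared with the solution $\vstar$ of~\eqref{eq:fp} through an \emph{oracle inequality}
\begin{align*}
\E\norm{\vhat-\vstar}^2 \le \alpha\cdot\App+\varepsilon_n,
\qquad\text{where}\quad \App:=\inf_{v\in\Sub}\norm{v-\vstar}^2 .
\end{align*}

The main theorem of Mou, Pananjady and Wainwright~\cite[Theorem 1]{MPW}, henceforth MPW,\footnote{All numbering and comments refer to the arXiv version of December 2020. We have not compared it with the later journal version.} is such an inequality for stochastic approximation with Polyak--Ruppert averaging. Their Theorems 2--4 show that its approximation factor $\alpha$ and its leading statistical error cannot be improved. The proofs of these four results pass through eleven lemmas and the van Trees inequality. In this paper, we obtain all four from two lemmas of a few lines each, without appeal to outside results.

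\subsection{Contributions and organization}

\begin{itemize}
\item Theorem~\ref{thm:upper} is the oracle inequality. We write the error as a deterministic vector plus orthogonal noise terms, and add up the squared norms. There is no summation by parts, so there are no boundary terms to control. The block-operator analysis of the approximation error is replaced by one inequality for a $d\times(d+1)$ matrix. The statement includes two corrections to the hypotheses of MPW, explained in Section~\ref{sec:upper}.

\item Theorem~\ref{thm:approx} shows that the approximation factor is optimal. Its proof uses just two instances, which share a known operator. It implies both Theorem 2 and Theorem 4 of MPW, each of which was proved with its own mixture over exponentially many instances. It also closes the gap that they left open for $n\ll D\ll n^2$.

\item Theorem~\ref{thm:est} shows that the statistical error is optimal. It follows from the same lemma as Theorem~\ref{thm:approx}, with no smooth prior, Fisher information or matrix series.
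\end{itemize}

Section~\ref{sec:background} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. The appendices support two side remarks, and are not used in the proofs.

\subsection{Related work}

Several of our ingredients are known, and we record their origins here.

\paragraph{Projected methods for linear equations:}
Tsitsiklis and Van Roy~\cite{TVR} bounded the approximation factor for contractions. Yu and Bertsekas~\cite{YB} derived instance-dependent bounds from an exact equation for the error; see also Scherrer~\cite{Sch} and Amortila et al.~\cite{AJS}. We start from the same equation. The matrix inequality in our Lemma~\ref{lem:factor} and its extremal vector both occur in MPW, in the proofs of their Lemma 4 and Theorem 2. What we add is that a single direction outside $\Sub$ suffices, so that one equivalence serves the upper and the lower bound.

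\paragraph{Stochastic approximation:}
The analyses closest to Theorem~\ref{thm:upper} combine summation by parts with a bound on the last iterate~\cite{MLWBJ,MPW,DMNS,STNM}. The most economical version that we know is Theorem 1 of Samsonov et al.~\cite{STNM}, which assumes bounded noise and stability of random matrix products. Lakshminarayanan and Szepesv\'ari~\cite{LS} instead bound the correlations between iterates, but do not obtain the optimal covariance. We return to the representation of the average as a weighted sum of noise terms, due to Polyak and Juditsky~\cite{PJ}. For a constant stepsize, the weights are explicit differences of contractions. The one-step moment recursion that we retain is standard~\cite{BRS}, and is the content of Lemma 5 of MPW. Exponential forgetting under tail averaging is also well known~\cite{JKKNS}.

\paragraph{Lower bounds:}
Scaled Bernoulli variables are a known source of hard instances for mean estimation under moment constraints; see Devroye et al.~\cite[Theorem 3.1]{DLLO}. Our Lemma~\ref{lem:erasure} is an elementary case of Assouad's method~\cite{Ass}, close to the argument with unseen labels of Ehrenfeucht et al.~\cite{EHKV}. We are not aware of an earlier use of these devices for the present problem. Amortila et al.~\cite{AJS} prove lower bounds on approximation factors in a different, off-policy setting, where the instances cannot be distinguished even with infinite data.

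\subsection{Notation}

We write $\norm{\cdot}$ for the Hilbert norm and the induced operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. We set $[n]:=\{1,\dots,n\}$ and $\log_+x:=\max\{\log x,0\}$.

\section{Background}\label{sec:background}

The setting is that of MPW. The real Hilbert space $\X$ has a fixed orthonormal basis $\{\phi_j\}_{j=1}^D$. Its first $d$ elements span $\Sub$, and we use them to identify $\Sub$ with $\R^d$. The operator $L$ is bounded, and $I-L$ has a bounded inverse.

\paragraph{The projected fixed point:}
Define
\begin{align*}
M:=\Pi L|_{\Sub},\qquad A:=I_d-M,\qquad
\kappa:=\tfrac12\lambda_{\max}(M+M^\top),\qquad \mu:=1-\kappa .
\end{align*}
When $A$ is invertible, equation~\eqref{eq:pfp} has the unique solution $\vbar=A^{-1}\Pi b$. This is the case if $\kappa<1$, since $\ip{x}{Ax}\ge\mu\norm{x}^2$ then gives $\norm{A^{-1}}\le1/\mu$.

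\paragraph{Stochastic observation model:}
The data are i.i.d.\ pairs $(L_i,b_i)_{i=1}^n$ with mean $(L,b)$. For given $\sigma_L,\sigma_b>0$, consider the conditions
\begin{align}\label{eq:moments}
\E\ip{\phi_j}{(L_i-L)u}^2\le\sigma_L^2\norm{u}^2
\qquad\text{and}\qquad
\E\ip{\phi_j}{b_i-b}^2\le\sigma_b^2 .
\end{align}

\begin{assumptionW}
The bounds~\eqref{eq:moments} hold for all $u\in\Sub$ and $j\in[d]$.
\end{assumptionW}

\begin{assumptionS}
The bounds~\eqref{eq:moments} hold for all $u\in\X$ and all $j$.
\end{assumptionS}

\section{Main results for projected linear equations}\label{sec:main}

The upper and lower bounds are expressed through the same two functionals, namely
\begin{align*}
\alpha(M,s):=1+\lambda_{\max}\big(A^{-1}(s^2I_d-MM^\top)A^{-\top}\big)
\quad\text{and}\quad
\Est(M,\Sigma):=\frac{\trace(A^{-1}\Sigma A^{-\top})}{n}.
\end{align*}

\subsection{Upper bounds}\label{sec:upper}

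Let $n=2m$ be even. Given a starting point $v_0\in\Sub$ and a stepsize $\eta>0$, the estimator is
\begin{align}\label{eq:SA}
v_t=(1-\eta)v_{t-1}+\eta\,\Pi(L_tv_{t-1}+b_t),
\qquad
\vhat:=\frac1m\sum_{t=m+1}^n v_t .
\end{align}
Its risk involves the covariance $\Sigma^*:=\cov(\Pi(b_1-b))+\cov(\Pi(L_1-L)\vbar)$ and the scalars
\begin{align*}
\sigma:=\sigma_L\sqrt d,\qquad
r^2:=\norm{\vbar}^2+\frac{\sigma_b^2}{\sigma_L^2},\qquad
\epsilon:=\frac{\sigma}{\mu\sqrt n}.
\end{align*}
In this notation, the higher-order term of MPW is
\begin{align*}
\Hot:=\frac{\sigma_L}{(1-\kappa)^3}\Big(\frac dn\Big)^{3/2}
\big(\sigma_L^2\norm{\vbar}^2+\sigma_b^2\big)=\epsilon^3r^2 .
\end{align*}
We call the stepsize \emph{stable} if
\begin{align}\label{eq:stable}
\norm{I_d-\eta A}^2\le1-\eta\mu\qquad\text{and}\qquad 4\eta\sigma^2\le\mu .
\end{align}

\begin{theorem}\label{thm:upper}
Let Assumption 1(W) hold, let $\kappa<1$, and let $\eta$ be stable. Write $\alpha=\alpha(M,\norm L)$ and $\Est=\Est(M,\Sigma^*)$.
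\begin{enumerate}
\item[(a)] With $\tau:=e^{-\eta\mu n/4}$, we have
\begin{align}\label{eq:general}
\E\norm{\vhat-\vstar}^2\le
\big(\sqrt{\alpha\App}+\tau\norm{v_0-\vbar}\big)^2+64\,\Est
+32\epsilon^2\Big(\tau\norm{v_0-\vbar}^2+\frac{8\eta\sigma^2r^2}{\mu}\Big).
\end{align}
\item[(b)] In particular, fix $c_0>0$ and suppose that
\begin{align}\label{eq:tuning}
\eta=\frac1{c_0\sigma_L\sqrt{dn}}
\qquad\text{and}\qquad
n\ge\frac{64c_0^2\,\sigma_L^2d}{(1-\kappa)^2}\,
\log_+^2\Big(\frac{\norm{v_0-\vbar}^2}{r^2}\Big).
\end{align}
Then, with a constant $c$ depending only on $c_0$,
\begin{align}\label{eq:oracle}
\E\norm{\vhat-\vstar}^2\le(1+\omega)\,\alpha\App+64\,\Est
+c\big(1+\tfrac1\omega\big)\Hot
\qquad\text{for every }\omega>0 .
\end{align}
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-upper}.

\medskip
The bound~\eqref{eq:oracle} is slightly stronger than the conclusion of MPW, where the factor $1+1/\omega$ multiplies $\Est$ as well. Their statement uses one constant in both parts of~\eqref{eq:tuning}, which corresponds to $c_0=1/64$. Our hypotheses differ from the printed ones in two places. In each, the original proof uses a condition missing from the statement, and Appendix~\ref{app:counter} shows that the statement is false without a correction.

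\paragraph{Stability:}
The inequalities~\eqref{eq:stable} are the two used in the proof of Lemma 5 of MPW. The first is mild. From
$\norm{x-\eta Ax}^2=\norm x^2-2\eta\ip x{Ax}+\eta^2\norm{Ax}^2$,
it holds whenever $\eta\norm A^2\le\mu$. It also holds whenever $\norm M\le1$ and $\eta\le1/2$, because then $\norm{Ax}^2\le2\ip x{Ax}$.

\paragraph{The logarithm:}
MPW have $\mu/d$ in place of $r^2$ inside the logarithm. With $c_0=1/64$, their sample size condition implies ours if $r^2\ge\mu/d$. Ours is vacuous if $v_0=0$. What their proof needs from the burn-in is the inequality $\tau\norm{v_0-\vbar}^2\le8\eta\sigma^2r^2/\mu$. We check below that this inequality can replace our sample size condition, so that no case covered by the original argument is lost.

\subsection{Lower bounds}

Fix a matrix $M_0$ such that $A_0:=I_d-M_0$ is invertible, and a vector $h_0\in\Sub$. Put $\vbar_0:=A_0^{-1}h_0$. The classes below are those of MPW. Each infimum ranges over all estimators with values in $\X$, so the bounds apply to proper ($\Sub$-valued) estimators too. Each supremum ranges over the indicated means $(L,b)$ and observation laws.

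\subsubsection{Lower bounds on the approximation error}

Let $\Capprox=\Capprox(M_0,h_0,D,\delta,\gamma)$ consist of the pairs $(L,b)$ with
\begin{align*}
M=M_0,\qquad \Pi b=h_0,\qquad \norm L\le\gamma,\qquad \App\le\delta^2 .
\end{align*}
This class is empty unless $\norm{M_0}\le\gamma$. Let $\Gvar$ consist of the laws satisfying Assumption 1(S).

\begin{theorem}\label{thm:approx}
If $\norm{M_0}\le\gamma$ and $D>d$, then for all $\delta,\sigma_L,\sigma_b>0$,
\begin{align*}
\inf_{\vhat}\ \sup_{\Capprox,\,\Gvar}\E\norm{\vhat-\vstar}^2
\ge\exp\Big(-\frac{n\,\delta^2}{(D-d)\,\sigma_b^2}\Big)\,
\alpha(M_0,\gamma)\,\delta^2 .
\end{align*}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-approx}.

\medskip
Suppose that $\sigma_b\ge\delta$, as MPW do. Then the bound is at least $(1-\omega)\alpha\delta^2$ once $D\ge d+n/\omega$. Their Theorem 2 requires $D\ge d+12n^2/\omega$ and $\sigma_L\ge\gamma$, and has $\alpha-1$ in place of $\alpha$ for improper estimators. Their Theorem 4 gives $(\alpha-1)\delta^2/(4q^2)$ when $D\ge d+3qn^{1+1/q}$, for certain integers $q\ge2$; in that range we get $\frac56\alpha\delta^2$. Moreover, our bound tends to $\alpha\delta^2$ whenever $(D-d)/n\to\infty$. Thus the constant $c_q$ in the intermediate regime of their Table 1 can be taken equal to one.

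The linear dependence on $n$ uses the coordinatewise form of Assumption 1(S). The instances that MPW built for their Theorem 2 satisfy more, namely~\eqref{eq:moments} with any unit vector in place of $\phi_j$. This property is not part of their statement, but Appendix~\ref{app:free} shows that a sign flip recovers it too.

\subsubsection{Lower bounds on the estimation error}

Let $\Cest$ consist of the pairs $(L,b)$ for which $(M,h):=(\Pi L|_\Sub,\Pi b)$ satisfies
\begin{align}\label{eq:nbhd}
\norm{M-M_0}_F\le\sigma_L\sqrt{d/n}
\qquad\text{and}\qquad
\norm{h-h_0}\le\sigma_b\sqrt{d/n}.
\end{align}
Fix positive semidefinite matrices $\Sigma_L,\Sigma_b$ such that
\begin{align}\label{eq:diag}
(\Sigma_L)_{jj}\le\sigma_L^2\norm{\vbar_0}^2
\qquad\text{and}\qquad
(\Sigma_b)_{jj}\le\sigma_b^2\qquad\text{for all }j\in[d].
\end{align}
Let $\Gcov$ consist of the laws in $\Gvar$ with $\cov(\Pi(L_1-L)\vbar_0)\preceq\Sigma_L$ and $\cov(\Pi(b_1-b))\preceq\Sigma_b$.

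\begin{theorem}\label{thm:est}
If $n\ge16\sigma_L^2\norm{A_0^{-1}}^2d$, then
\begin{align*}
\inf_{\vhat}\ \sup_{\Cest,\,\Gcov}\E\norm{\vhat-\vbar}^2
\ge\tfrac1{20}\,\Est(M_0,\Sigma_L+\Sigma_b).
\end{align*}
\end{theorem}
\noindent This is Theorem 3 of MPW with an explicit constant. The proof is in Section~\ref{sec:proof-est}.

\subsubsection{Combining the bounds}

Let $\Cfinal$ be the union of the classes $\Capprox(M,h,D,\delta,\gamma)$ over all $(M,h)$ satisfying~\eqref{eq:nbhd}.

\begin{corollary}\label{cor:final}
In the setting of Theorem~\ref{thm:est}, suppose also that $\norm{M_0}\le\gamma-\sigma_L\sqrt{d/n}$, that $\sigma_b\ge\delta$, and that $D\ge d+n$. Then
\begin{align*}
\inf_{\vhat}\ \sup_{\Cfinal,\,\Gcov}\E\norm{\vhat-\vstar}^2
\ge\tfrac1{23}\big\{\alpha(M_0,\gamma)\,\delta^2+\Est(M_0,\Sigma_L+\Sigma_b)\big\}.
\end{align*}
\end{corollary}
\noindent This contains Corollary 2 of MPW, which assumes $D\ge d+36n^2$. The proof is in Section~\ref{sec:proof-cor}.

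\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

Our first lemma identifies the approximation factor with the value of an extremal problem.

\begin{lemma}\label{lem:factor}
Let $A=I_d-M$ be invertible, let $s\ge\norm M$, and let $a$ be a unit vector orthogonal to $\Sub$. For $y\in\Sub$, define the operator $T_yx:=M\Pi x+\ip ax\,Ay$. Then
\begin{align*}
\alpha(M,s)=\max\big\{\norm{y+a}^2:\ y\in\Sub,\ \norm{T_y}\le s\big\}.
\end{align*}
\end{lemma}
\noindent We prove it in Section~\ref{sec:proof-factor}, after deducing the theorem.

\subsubsection{The approximation error}

Projecting~\eqref{eq:fp} and subtracting~\eqref{eq:pfp} gives $\Pi(\vstar-\vbar)=\Pi L(\vstar-\vbar)$. If $\App=0$, this reads $A(\vstar-\vbar)=0$, so that $\vstar=\vbar$. Otherwise, write $\vstar-\vbar=\sqrt{\App}\,(y+a)$, where $y\in\Sub$ and $a$ is a unit vector orthogonal to $\Sub$. The equation becomes $\Pi La=Ay$. Hence $T_y$ agrees with $\Pi L$ on $\Sub+\R a$. It vanishes on the orthogonal complement, so $\norm{T_y}\le\norm L$, and Lemma~\ref{lem:factor} yields
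\begin{align}\label{eq:approx}
\norm{\vbar-\vstar}^2\le\alpha\App .
\end{align}

\subsubsection{Proof of part (a)}

Put $B:=I_d-\eta A$ and $\rho:=1-\eta\mu/2$, so that $\norm B\le\rho<1$ and $\rho^m\le\tau$. The errors $\Delta_t:=v_t-\vbar$ obey
\begin{align*}
\Delta_t=B\Delta_{t-1}+\eta\,\xi_t,\qquad
\xi_t:=\Pi(L_t-L)\Delta_{t-1}+\Pi(L_t-L)\vbar+\Pi(b_t-b).
\end{align*}
Since $(L_t,b_t)$ is independent of the past, the $\xi_t$ are martingale differences. Assumption 1(W) and the inequality $\norm{x+y+z}^2\le2\norm x^2+4\norm y^2+4\norm z^2$ give, for any $d\times d$ matrix $Q$,
\begin{align}\label{eq:noise}
\E\norm{Q\xi_t}^2\le2\sigma^2\norm Q^2\,\E\norm{\Delta_{t-1}}^2+4\trace(Q\Sigma^*Q^\top).
\end{align}
Take $Q=I_d$, and note that $\trace\Sigma^*\le\sigma^2r^2$. Stability then gives
$\E\norm{\Delta_t}^2\le\rho\,\E\norm{\Delta_{t-1}}^2+4\eta^2\sigma^2r^2$, and hence
\begin{align}\label{eq:iterate}
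\E\norm{\Delta_t}^2\le\rho^t\norm{\Delta_0}^2+8\eta\sigma^2r^2/\mu .
\end{align}

Now average the formula $\Delta_t=B^t\Delta_0+\eta\sum_{k=1}^tB^{t-k}\xi_k$ over $m<t\le n$. Summing the geometric series with the help of $I_d-B=\eta A$, we obtain the expansion
\begin{align}\label{eq:expansion}
\vhat-\vstar=\Big(\vbar-\vstar+\frac1m\sum_{t=m+1}^nB^t\Delta_0\Big)
+\frac1m\sum_{k=1}^n\big(B^{j_k}-B^{n+1-k}\big)A^{-1}\xi_k,
\end{align}
where $j_k:=\max\{m+1-k,0\}$. The first term is deterministic and the others are martingale differences, so their mean squared norms add up to the risk.

By~\eqref{eq:approx}, the first term has norm at most $\sqrt{\alpha\App}+\tau\norm{\Delta_0}$. For the others, we have $\norm{B^{j_k}-B^{n+1-k}}\le2\rho^{j_k}$. By~\eqref{eq:noise} with $Q=A^{-1}$, and by~\eqref{eq:iterate}, the $k$-th of them contributes at most
\begin{align*}
\frac{4\rho^{2j_k}}{m^2}\Big\{4n\Est+\frac{2\sigma^2}{\mu^2}
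\Big(\rho^{k-1}\norm{\Delta_0}^2+\frac{8\eta\sigma^2r^2}{\mu}\Big)\Big\}
\le\frac1n\Big\{64\,\Est+32\epsilon^2\Big(\tau\norm{\Delta_0}^2+\frac{8\eta\sigma^2r^2}{\mu}\Big)\Big\},
\end{align*}
where we used $2j_k+k-1\ge m$. Summing over $k$ proves~\eqref{eq:general}.

\subsubsection{Proof of part (b)}

For the stepsize in~\eqref{eq:tuning}, we have $\eta\sigma^2/\mu=\epsilon/c_0$ and $\tau=e^{-2\beta}$, where $\beta:=1/(8c_0\epsilon)$. The sample size condition says that $\norm{\Delta_0}^2\le e^\beta r^2$. Since $e^{-\beta}\le1/\beta$, it follows that
\begin{align*}
\tau^2\norm{\Delta_0}^2\le(8c_0)^3\,\Hot
\qquad\text{and}\qquad
\epsilon^2\tau\norm{\Delta_0}^2\le8c_0\,\Hot .
\end{align*}
Substitute these into~\eqref{eq:general}, and use $(x+y)^2\le(1+\omega)x^2+(1+1/\omega)y^2$. This proves~\eqref{eq:oracle} with $c=(8c_0)^3+256(c_0+1/c_0)$. \qed

\medskip
If one assumes instead that $\tau\norm{\Delta_0}^2\le8\eta\sigma^2r^2/\mu$, then $\tau\le\beta^{-2}$ shows that the two displayed quantities are at most $512c_0\Hot$ and $8\Hot/c_0$. So~\eqref{eq:oracle} holds again, with a different $c$.

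\subsubsection{Proof of Lemma~\ref{lem:factor}}\label{sec:proof-factor}

On $\Sub+\R a$, the operator $T_y$ has the matrix $[\,M\ \ Ay\,]$. Therefore
\begin{align*}
\norm{T_y}\le s
\iff MM^\top+Ayy^\top A^\top\preceq s^2I_d
\iff yy^\top\preceq G:=A^{-1}(s^2I_d-MM^\top)A^{-\top}.
\end{align*}
The last condition forces $\norm y^2\le\lambda_{\max}(G)$. Since $G\succeq0$, it is satisfied by $y=\sqrt{\lambda_{\max}(G)}\,u$, where $u$ is a top unit eigenvector of $G$. Finally, $\norm{y+a}^2=1+\norm y^2$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{sec:proof-approx}

Both lower bounds use instances indexed by signs $z\in\{-1,1\}^K$, in which each observation reveals each sign with a small probability $p$.

\begin{lemma}\label{lem:erasure}
Let $(\chi_{ik})_{i\in[n],k\in[K]}$ be i.i.d.\ Bernoulli$(p)$ variables. Suppose that under instance $z$, the data are a fixed function of the products $(\chi_{ik}z_k)_{i,k}$. Let the targets $\theta(z)\in\X$ and the vectors $y_k\in\X$ satisfy
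$\norm{\theta(z)-\theta(z')}\ge\norm{\sum_k(z_k-z_k')y_k}$ for all $z,z'$. Then every estimator has
\begin{align*}
\max_z\E\norm{\vhat-\theta(z)}^2\ge(1-p)^n\sum_{k=1}^K\norm{y_k}^2 .
\end{align*}
\end{lemma}
\noindent We prove it in Section~\ref{sec:proof-erasure}.

\medskip
Let $N:=D-d$; if $D=\infty$, take any finite $N$ and let it tend to infinity at the end. Put $a:=N^{-1/2}\sum_{j=1}^N\phi_{d+j}$, and let $y$ be a maximizer in Lemma~\ref{lem:factor} for $(M_0,\gamma)$. For a single sign $z$, and i.i.d.\ Bernoulli$(p)$ variables $\chi_i$, define
\begin{align*}
L_i=L:=T_y,\qquad
b_i:=h_0+\frac{\chi_iz}{p}\,\delta a,\qquad
p:=\frac{\delta^2}{\delta^2+N\sigma_b^2}.
\end{align*}
Every coordinate of $b_i$ has variance at most $\delta^2(1-p)/(Np)=\sigma_b^2$, so the law is in $\Gvar$. The operator $I-L$ is invertible, being block triangular with diagonal blocks $A_0$ and $I$. Since $b=h_0+z\delta a$ and $(I-L)(y+a)=a$, the solution is
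\begin{align*}
\vstar=\vbar_0+z\delta(y+a).
\end{align*}
Thus $\App=\delta^2$, and both instances are in $\Capprox$. By Lemma~\ref{lem:erasure} with $K=1$, one of them has risk at least
\begin{align*}
(1-p)^n\delta^2\norm{y+a}^2
=\Big(1+\frac{\delta^2}{N\sigma_b^2}\Big)^{-n}\alpha(M_0,\gamma)\,\delta^2 .
\end{align*}
The theorem follows from $1+x\le e^x$. \qed

\subsubsection{Proof of Lemma~\ref{lem:erasure}}\label{sec:proof-erasure}

Draw $z$ uniformly, independently of $\chi$. Obtain $z'$ from $z$ by flipping the signs in the unrevealed set $U:=\{k:\chi_{ik}=0\text{ for all }i\}$. The pairs $(z,\chi)$ and $(z',\chi)$ have the same law and produce the same data. So the average risk equals
\begin{align*}
\tfrac12\E\big[\norm{\vhat-\theta(z)}^2+\norm{\vhat-\theta(z')}^2\big]
\ge\tfrac14\E\norm{\theta(z)-\theta(z')}^2
\ge\E\Big\|\sum_{k\in U}z_ky_k\Big\|^2
=\E\sum_{k\in U}\norm{y_k}^2 .
\end{align*}
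Each $k$ belongs to $U$ with probability $(1-p)^n$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}\label{sec:proof-est}

Let $\mathfrak M$ denote the minimax risk, and take $p:=1/(2n)$ and $K:=d$. For $\Sigma\in\{\Sigma_b,\Sigma_L\}$, the spectral theorem gives $\Sigma=\sum_{k=1}^dg_kg_k^\top$ with mutually orthogonal $g_k\in\Sub$. The vectors $\zeta_i:=p^{-1/2}\sum_k\chi_{ik}z_kg_k$ satisfy
\begin{align}\label{eq:zeta}
\zeta:=\E\zeta_i=\sqrt p\sum_kz_kg_k,\qquad
\norm\zeta^2=p\trace\Sigma,\qquad
\cov(\zeta_i)=(1-p)\Sigma .
\end{align}
Put $y_k:=\sqrt p\,A_0^{-1}g_k$ and $y:=A_0^{-1}\zeta=\sum_kz_ky_k$. Since $(1-p)^n\ge1/2$, we have
\begin{align}\label{eq:mass}
(1-p)^n\sum_k\norm{y_k}^2\ge\tfrac14\Est(M_0,\Sigma).
\end{align}

\paragraph{Perturbing the vector:}
Take $\Sigma=\Sigma_b$, with $L_i:=M_0\Pi$ and $b_i:=h_0+\zeta_i$. By~\eqref{eq:diag} and~\eqref{eq:zeta}, the means are in $\Cest$ and the laws are in $\Gcov$. Here $\vbar=\vbar_0+y$, so Lemma~\ref{lem:erasure} and~\eqref{eq:mass} give $4\mathfrak M\ge\Est(M_0,\Sigma_b)$.

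\paragraph{Perturbing the operator:}
We may assume $\vbar_0\ne0$, since otherwise $\Sigma_L=0$. Take $\Sigma=\Sigma_L$, let $\ell(x):=\ip{\vbar_0}x/\norm{\vbar_0}^2$, and define $L_ix:=M_0\Pi x+\ell(x)\zeta_i$ and $b_i:=h_0$. We have $\ell(\vbar_0)=1$, $|\ell(x)|\le\norm x/\norm{\vbar_0}$ and $\norm{M-M_0}_F=\norm\zeta/\norm{\vbar_0}$. So~\eqref{eq:diag} and~\eqref{eq:zeta} again place the means in $\Cest$ and the laws in $\Gcov$.

The condition on $n$ gives $\norm y\le\norm{\vbar_0}/4$, so the map $x\mapsto\ell(x)y$ has norm at most $1/4$. The projected equation is equivalent to
\begin{align*}
\vbar=\vbar_0+\ell(\vbar)\,y ,
\end{align*}
and therefore has a unique solution. Applying $\ell$ shows that $\ell(\vbar)=1/(1-\ell(y))\ge4/5$. Subtracting the equations for two sign vectors $z$ and $z'$ gives
\begin{align*}
\ell(\vbar)\,(y-y')=(\vbar-\vbar')-\ell(\vbar-\vbar')\,y',
\qquad\text{whence}\qquad
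\tfrac45\norm{y-y'}\le\tfrac54\norm{\vbar-\vbar'}.
\end{align*}
Thus Lemma~\ref{lem:erasure} applies with the vectors $y_k/2$, and gives $16\mathfrak M\ge\Est(M_0,\Sigma_L)$. Adding the two bounds proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:final}}\label{sec:proof-cor}

Let $\mathfrak M$ now denote the minimax risk in the corollary. The instances of Section~\ref{sec:proof-approx} have $L_i=L$ and $\Pi b_i=h_0$, so their laws are in $\Gcov$. This gives $e\,\mathfrak M\ge\alpha(M_0,\gamma)\delta^2$. The instances of Section~\ref{sec:proof-est} have $L=M\Pi$ and $b\in\Sub$. Hence $\vstar=\vbar$ and $\norm L=\norm M\le\gamma$, so they are in $\Cfinal$. This gives $20\,\mathfrak M\ge\Est(M_0,\Sigma_L+\Sigma_b)$. It remains to add the two bounds. \qed

\section{Discussion}

The oracle inequality of MPW comes from the orthogonal expansion~\eqref{eq:expansion}. Its approximation factor is the largest error that one direction outside the subspace can cause. Both leading terms are optimal because a second-moment assumption lets all the information about a direction arrive in rare observations. Two questions remain.
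\begin{itemize}
\item Theorem~\ref{thm:approx} gives a lower bound when $D$ is proportional to $n$, but we do not know the exact approximation factor in that regime.
\item Our instances exploit the freedom to choose the noise. In a Markov reward process the transition kernel dictates the noise, so the separate lower bound of MPW for that model (their Proposition 1) is not reproved here. It would be interesting to know whether its requirement $D\gtrsim n^2$ can be relaxed.
\end{itemize}

{\small
\begin{thebibliography}{99}

\bibitem{AJS} P.~Amortila, N.~Jiang and C.~Szepesv\'ari.
The optimal approximation factors in misspecified off-policy value function estimation.
\emph{ICML}, 2023. arXiv:2307.13332.

\bibitem{Ass} P.~Assouad.
Deux remarques sur l'estimation.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296(23):1021--1024, 1983.

\bibitem{BRS} J.~Bhandari, D.~Russo and R.~Singal.
A finite time analysis of temporal difference learning with linear function approximation.
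\emph{COLT}, 2018.

\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I.~Oliveira.
Sub-Gaussian mean estimators.
\emph{Ann. Statist.}, 44(6), 2016. arXiv:1509.05845.

\bibitem{DMNS} A.~Durmus, E.~Moulines, A.~Naumov and S.~Samsonov.
Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of linear stochastic approximation.
arXiv:2207.04475, 2022.

\bibitem{EHKV} A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant.
A general lower bound on the number of examples needed for learning.
\emph{Inform. and Comput.}, 82(3):247--261, 1989.

\bibitem{JKKNS} P.~Jain, S.~M.~Kakade, R.~Kidambi, P.~Netrapalli and A.~Sidford.
Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification.
\emph{J. Mach. Learn. Res.}, 18, 2018.

\bibitem{LS} C.~Lakshminarayanan and C.~Szepesv\'ari.
Linear stochastic approximation: constant step-size and iterate averaging.
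arXiv:1709.04073, 2017.

\bibitem{MLWBJ} W.~Mou, C.~J.~Li, M.~J.~Wainwright, P.~L.~Bartlett and M.~I.~Jordan.
On linear stochastic approximation: fine-grained Polyak--Ruppert and non-asymptotic concentration.
\emph{COLT}, 2020. arXiv:2004.04719.

\bibitem{MPW} W.~Mou, A.~Pananjady and M.~J.~Wainwright.
Optimal oracle inequalities for solving projected fixed-point equations.
arXiv:2012.05299, 2020. Journal version: \emph{Math. Oper. Res.}, 48(4):2308--2336, 2023.

\bibitem{PJ} B.~T.~Polyak and A.~B.~Juditsky.
Acceleration of stochastic approximation by averaging.
\emph{SIAM J. Control Optim.}, 30(4):838--855, 1992.

\bibitem{STNM} S.~Samsonov, D.~Tiapkin, A.~Naumov and E.~Moulines.
Improved high-probability bounds for the temporal difference learning algorithm via exponential stability.
\emph{COLT}, 2024. arXiv:2310.14286.

\bibitem{Sch} B.~Scherrer.
Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view.
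\emph{ICML}, 2010. arXiv:1011.4362.

\bibitem{TVR} J.~N.~Tsitsiklis and B.~Van Roy.
An analysis of temporal-difference learning with function approximation.
\emph{IEEE Trans. Automat. Control}, 42(5):674--690, 1997.

\bibitem{YB} H.~Yu and D.~P.~Bertsekas.
Error bounds for approximations from projected linear equations.
\emph{Math. Oper. Res.}, 35(2):306--329, 2010.

\end{thebibliography}}

\appendix

\section{The two corrections to the hypotheses}\label{app:counter}

As printed, Theorem 1 of MPW claims that for some universal constants $(c_0,c)$, the conditions
\begin{align}\label{eq:printed}
\eta=\frac1{c_0\sigma_L\sqrt{dn}}
\qquad\text{and}\qquad
n\ge\frac{c_0\sigma_L^2d}{\mu^2}\log^2\Big(\frac{\norm{v_0-\vbar}^2d}{\mu}\Big)
\end{align}
imply that the risk is at most $(1+\omega)\alpha\App+c(1+1/\omega)(\Est+\Hot)$.

Fix any $(c_0,c)$. Take $\X=\Sub=\R$ and $v_0=2$, and let $L_i=\pm\sigma_L$ and $b_i=\pm\sigma_b$ with independent fair signs. Then $\vstar=\vbar=0$, $\mu=1$ and $\E v_t=2(1-\eta)^t$. By Jensen's inequality, the claim with $\omega=1$ would give
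\begin{align}\label{eq:false}
\Big(\frac2m\sum_{t=m+1}^n(1-\eta)^t\Big)^2
\le2c\,\sigma_b^2\big(n^{-1}+\sigma_Ln^{-3/2}\big).
\end{align}

\paragraph{A stability condition is needed:}
Take $\sigma_b=1$ and $\sigma_L=1/(3c_0\sqrt n)$, so that $\eta=3$. For large $n$, the sample size conditions in both~\eqref{eq:tuning} and~\eqref{eq:printed} hold. The left side of~\eqref{eq:false} tends to infinity, whereas the right side tends to zero.

\paragraph{The burn-in must depend on the noise level:}
Take $\sigma_L=1$, and fix $n$ so large that~\eqref{eq:printed} holds and $\eta\le1/4$. The stepsize is then stable. The left side of~\eqref{eq:false} is positive and independent of $\sigma_b$, so the inequality fails for small $\sigma_b$.

\section{Noise bounded in every direction}\label{app:free}

Let $\sigma_L\ge\gamma$ and $\sigma_b\ge\delta$, and require~\eqref{eq:moments} with every unit vector in place of $\phi_j$. In the notation of Section~\ref{sec:proof-approx}, we show that the minimax risk over $\Capprox$ is still at least $(1-n^2/N)(\alpha-1)\delta^2$, and that proper estimators pay a further $\delta^2$. The instances are a variant of those of MPW.

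Draw $z$ and $s_1,\dots,s_N$ as independent fair signs, and let $\chi_{ij},\chi_{ij}'$ be independent Bernoulli$(1/N)$ variables. Put
\begin{align*}
a_i:=\sqrt N\sum_{j=1}^N\chi_{ij}s_j\phi_{d+j}
\qquad\text{and}\qquad
a_i':=\sqrt N\sum_{j=1}^N\chi_{ij}'s_j\phi_{d+j}.
\end{align*}
Given the signs, both vectors have mean $a:=N^{-1/2}\sum_js_j\phi_{d+j}$ and covariance at most $I$. Let $y$ be the maximizer from Lemma~\ref{lem:factor}, which does not depend on $a$, and observe
\begin{align*}
L_ix:=M_0\Pi x+\ip{a_i}x\,A_0y
\qquad\text{and}\qquad
b_i:=h_0+z\delta a_i' .
\end{align*}
The moment bounds hold in every direction, because $\norm{A_0y}=\norm{T_ya}\le\gamma$. As before, the means are in $\Capprox$ and $\vstar=\vbar_0+z\delta(y+a)$.

Now flip $z$, together with every $s_j$ such that $\chi_{ij}'=1$ for some $i$. This preserves the joint law and every $b_i$, and moves $\Pi\vstar$ by $2\delta\norm y$. It also preserves every $L_i$, unless some index $j$ is selected by both $\chi$ and $\chi'$. That event has probability at most $N(n/N)^2$. The argument of Section~\ref{sec:proof-erasure}, restricted to its complement, gives
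\begin{align*}
\E\norm{\Pi(\vhat-\vstar)}^2\ge(1-n^2/N)\,\delta^2\norm y^2=(1-n^2/N)(\alpha-1)\,\delta^2 .
\end{align*}
A proper estimator also incurs $\norm{(I-\Pi)\vstar}^2=\delta^2$.

\end{document}
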